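# A concavity proof of the comparison theorem for multivariate Fréchet distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two multivariate Fréchet distributions with a common shape, zero locations and nondegenerate margins. Fougères, Mercadier and Nolan showed that their distribution functions are uniformly close when their scale functions are close on the unit simplex. We prove this by one application of concavity, without any maximization. The argument halves the original constant, removes the smallness assumption, and bounds the relative error on exceedance probabilities. The denseness of the discrete, generalized logistic and piecewise polynomial models is then obtained for this relative error.

## 1. Introduction

By the representations of de Haan and Resnick [1] and Pickands [10], the logarithm of a multivariate Fréchet distribution function with zero locations is homogeneous. It is therefore natural to compare two such laws on the unit simplex. Fougères, Mercadier and Nolan [4] did so through the scale function, adapting ideas of Nolan [9] for sum-stable laws. Their main result, [4, Theorem 2], concerns laws with a common shape and nondegenerate margins. It bounds the uniform distance between the distribution functions, and it underlies their three denseness results.

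The earlier proofs known to us maximize a function of the radial variable. In [4], the difference of the distribution functions is dominated by an expression $e^{-ct}(e^{\delta t}-e^{-\delta t})$ with $\delta<c$. Its maximum is then located, evaluated and estimated. A sharper bound for bivariate extreme value copulas is due to Kamnitui et al. [8]; see [3, Section 2.2.1].

The closest work, and the shortest earlier argument we know, is that of Hashorva [7, Section 3.1], written for unit Fréchet margins in any dimension. He uses homogeneity to reduce the problem to the ratio of the larger exponent to the smaller one. His linear bound then rests on two estimates,

$$
e^{-q}-e^{-(1+t)q}\le tq\,e^{-q}\le t/e,\qquad q,t>0, \tag{1}
$$

namely a linearization followed by a maximization in $q$.

The aim of this note is to dispense with the maximization. We keep the reduction by homogeneity used in [4] and [7], and compare the exceedance probabilities $1-G$. Their ratio lies between one and the ratio of the exponents, and this alone proves the theorem. The scalar fact involved is classical, being Bernoulli's inequality, so the contribution lies only in its use here.

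The saving over (1) is one step in an argument that is already short, and (1) gives a better uniform constant than ours. On the other hand, our single step bounds the relative error in the tail, with the best constant for each pair of laws.

Section 2 fixes the notation and Section 3 recalls the three classes of models. The comparison theorem and the denseness results are stated in Section 4. Their proofs, which use no result of [4], are gathered in Section 5.

## 2. Spectral measure and scale function

Fix $d\ge2$, a shape $\xi>0$ and an arbitrary norm $\|\cdot\|$ on $\mathbb R^d$. Put $W_+=\{\mathbf u\in[0,\infty)^d:\|\mathbf u\|=1\}$. Powers of vectors and inequalities between vectors are taken componentwise.

A multivariate Fréchet law with shape $\xi$ and zero locations has a unique finite spectral measure $H$ on $W_+$ such that

$$
G(\mathbf x)=\exp\{-\sigma^\xi(\mathbf x^{-1})\}\quad(\mathbf x>\mathbf 0),\qquad
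\sigma^\xi(\mathbf u)=\int_{W_+}\max_i\,(w_iu_i^\xi)\,H(d\mathbf w); \tag{2}
$$

see [1, 10]. As in [4], we call $\sigma$ the scale function and denote the law by $\mathrm{Fr}(\xi,\mathbf 0,\sigma)$. The function $\sigma$ is continuous, and $\sigma(t\mathbf u)=t\sigma(\mathbf u)$ for $t>0$.

The marginal scales are $\sigma_i=\sigma(\mathbf e_i)$, and (2) gives

$$
\sigma(\mathbf u)\ge\max_i\sigma_iu_i. \tag{3}
$$

Hence the nondegeneracy condition of [4],

$$
\inf_{\mathbf u\in W_+}\sigma(\mathbf u)>0, \tag{4}
$$

holds exactly when every $\sigma_i$ is positive. In that case $G$ vanishes outside $(0,\infty)^d$.

## 3. Three classes of models

These classes are needed only for the denseness results.

### 3.1. Discrete spectral measures

Here $H=\sum_{j=1}^m h_j\delta_{\mathbf w_j}$, with finitely many points $\mathbf w_j\in W_+$ and masses $h_j\ge0$.

### 3.2. Generalized logistic mixtures

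Let $0<\alpha<1$ and $\zeta>0$. Let $\mathbf S$ be a positive $\alpha$-stable vector, that is,

$$
E\,e^{-\langle\mathbf t,\mathbf S\rangle}=\exp\Big\{-c_\alpha\int\langle\mathbf t,\mathbf s\rangle^\alpha\Lambda(d\mathbf s)\Big\},\qquad\mathbf t\ge\mathbf 0.
$$

Here $c_\alpha=\sec(\pi\alpha/2)$, and $\Lambda$ is a finite measure on the nonnegative part of the Euclidean unit sphere. Let $Z_1,\dots,Z_d$ be independent of each other and of $\mathbf S$, with $P(Z_i\le z)=\exp(-z^{-\zeta})$ for $z>0$. A generalized logistic mixture is the law of

$$
(S_1^{1/\zeta}Z_1,\dots,S_d^{1/\zeta}Z_d). \tag{5}
$$

This definition is taken from [4]. It extends constructions of Tawn [11] and of Fougères, Nolan and Rootzén [5].

### 3.3. Piecewise polynomial spectral densities

Here $H$ has a density with respect to the surface measure $\mathrm{Vol}$ on $W_+$, and this density is a polynomial on each cell of a finite partition. Our cells will be radial projections of simplices. For the $\ell_1$-norm they are ordinary simplices, up to their boundaries.

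## 4. Comparison and approximation of Fréchet distributions

**Theorem 1.** *Let $\mathbf X\sim\mathrm{Fr}(\xi,\mathbf 0,\sigma_X)$ and $\mathbf Y\sim\mathrm{Fr}(\xi,\mathbf 0,\sigma_Y)$ both satisfy (4), with distribution functions $G_X$ and $G_Y$. Put*

$$
\rho=\sup_{\mathbf u\in W_+}\left|\frac{\sigma_Y^\xi(\mathbf u)}{\sigma_X^\xi(\mathbf u)}-1\right|.
$$

*Then*

$$
|G_X(\mathbf x)-G_Y(\mathbf x)|\le\rho\,\{1-G_X(\mathbf x)\}\qquad\text{for all }\mathbf x\in\mathbb R^d. \tag{6}
$$

*In particular, if $\sup_{W_+}|\sigma_X^\xi-\sigma_Y^\xi|\le\delta$ and $\sigma_0=\min\{\inf_{W_+}\sigma_X,\inf_{W_+}\sigma_Y\}$, then*

$$
\sup_{\mathbf x\in\mathbb R^d}|G_X(\mathbf x)-G_Y(\mathbf x)|\le\frac{\delta}{\sigma_0^\xi}. \tag{7}
$$

Theorem 2 of [4] is (7) with $2\delta$ in place of $\delta$ on the right, under the additional assumption $0<\delta<\sigma_0^\xi$. It is thus contained in Theorem 1, for every dimension, norm and shape.

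**Remark 1.** For each pair of laws, $\rho$ is the smallest constant for which (6) holds. Indeed, take $\mathbf u>\mathbf 0$ in $W_+$ and $\mathbf x=t\mathbf u^{-1}$. As $t\to\infty$, the ratio $\{1-G_Y(\mathbf x)\}/\{1-G_X(\mathbf x)\}$ tends to $\sigma_Y^\xi(\mathbf u)/\sigma_X^\xi(\mathbf u)$, and such $\mathbf u$ are dense in $W_+$.

The constant in (7) is not optimal. Hashorva's argument (1) carries over to the present setting and gives $\delta/(e\sigma_0^\xi)$. Inequality (6) improves on that value wherever the exceedance probability $1-G_X(\mathbf x)$ is below $1/e$.

We turn to approximation. The next statement contains Propositions 4–6 of [4], which concern $\xi=1$ and the absolute error.

**Proposition 1.** *Let $G$ be the distribution function of a law $\mathrm{Fr}(\xi,\mathbf 0,\sigma)$ satisfying (4), and let $\epsilon>0$. There is a Fréchet distribution function $\widetilde G$, with shape $\xi$ and zero locations, such that*

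$$
|G(\mathbf x)-\widetilde G(\mathbf x)|\le\epsilon\,\{1-G(\mathbf x)\}\qquad\text{for all }\mathbf x\in\mathbb R^d.
$$

*It can be chosen of any one of the following types:*

*(a) its spectral measure has finite support;*

*(b) it has a piecewise constant spectral density;*

*(c) it is a generalized logistic mixture whose measure $\Lambda$ has finite support.*

The approximating models are, up to normalization, those proposed in [4], where the denseness of the discrete class is attributed to Deheuvels. The direct estimate of the kernel on small cells, used below, appears in Gudendorf and Segers [6].

**Remark 2.** In [4], denseness is reached through Theorem 3 of that paper, a bound in terms of an extended Prokhorov distance. We avoid this step, because the printed bound lacks a factor depending on the total mass. To see this, take two distinct spectral measures of equal mass whose laws satisfy (4), and multiply both by $c>0$. Neither their extended Prokhorov distance nor $\sup|G_X-G_Y|$ changes. Yet the stated bound is proportional to $\sigma_0^{-\xi}$, which tends to zero as $c\to\infty$.

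## 5. Proofs

**Proof of Theorem 1.** Both distribution functions vanish unless $\mathbf x>\mathbf 0$. For $\mathbf x>\mathbf 0$, put

$$
p=G_X(\mathbf x)\in(0,1),\qquad r=\sigma_Y^\xi(\mathbf x^{-1})/\sigma_X^\xi(\mathbf x^{-1}).
$$

Then $G_Y(\mathbf x)=p^r$ by (2), and $|r-1|\le\rho$ by homogeneity.

The function $f(t)=1-p^t$ is increasing and concave, with $f(0)=0$. So $f(r)$ lies between $f(1)$ and $rf(1)$: we have $rf(1)\le f(r)\le f(1)$ if $r\le1$, and the reverse inequalities if $r\ge1$. Therefore

$$
|G_X(\mathbf x)-G_Y(\mathbf x)|=|f(r)-f(1)|\le|r-1|\,f(1)\le\rho\,\{1-G_X(\mathbf x)\}.
$$

This is (6), and (7) follows since $\rho\le\delta/\sigma_0^\xi$. $\square$

**Proof of Proposition 1.** We may assume $\epsilon<1$. By Theorem 1, it suffices to find in each class a scale function $\widetilde\sigma$ such that

$$
1-\epsilon\le\widetilde\sigma^\xi/\sigma^\xi\le1+\epsilon\quad\text{on }W_+. \tag{8}
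$$

The lower bound ensures that $\widetilde\sigma$ satisfies (4).

*(a) and (b).* Fix $\eta>0$. The map $\mathbf v\mapsto\mathbf v/\|\mathbf v\|$ is a bi-Lipschitz bijection from the standard simplex onto $W_+$. Apply it to a sufficiently fine finite triangulation, and assign each shared boundary point to the first cell containing it. This partitions $W_+$ into Borel cells $\Delta_1,\dots,\Delta_m$ of $\ell_\infty$-diameter at most $\eta$, with $0<\mathrm{Vol}(\Delta_j)<\infty$.

Let $H$ be the spectral measure of $G$. Let $\widetilde H$ be any measure on $W_+$ with $\widetilde H(\Delta_j)=H(\Delta_j)$ for all $j$, and let $\widetilde\sigma$ be its scale function. On each cell, the function $\mathbf w\mapsto\max_i(w_iu_i^\xi)$ oscillates by at most $\eta\|\mathbf u\|_\infty^\xi$. Summing over the cells and using (3), we get

$$
|\widetilde\sigma^\xi(\mathbf u)-\sigma^\xi(\mathbf u)|
\le\eta\,H(W_+)\,\|\mathbf u\|_\infty^\xi
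\le\frac{\eta\,H(W_+)}{\min_i\sigma_i^\xi}\,\sigma^\xi(\mathbf u).
$$

Thus (8) holds when $\eta$ is small enough. For (a), let $\widetilde H$ put the mass $H(\Delta_j)$ at one point of $\Delta_j$. For (b), let it have the density $H(\Delta_j)/\mathrm{Vol}(\Delta_j)$ on $\Delta_j$.

*(c).* By the preceding step, there is a measure $\sum_jh_j\delta_{\mathbf w_j}$ with finite support whose scale function $\sigma_{\rm disc}$ satisfies (8) with $\epsilon/2$ in place of $\epsilon$. Discard the zero masses and write $\mathbf a_j=h_j\mathbf w_j$, so that

$$
\sigma_{\rm disc}^\xi(\mathbf u)=\sum_j\max_i\,(a_{ji}u_i^\xi).
$$

Choose $\alpha\in(0,1)$ with $d^\alpha(1+\epsilon/2)\le1+\epsilon$. Put $\zeta=\xi/\alpha$ and $\mathbf v_j=\mathbf a_j^{1/\alpha}$.

For $0<\alpha<1$, the function $\exp(-t^\alpha)$ is the Laplace transform of a positive random variable [2, Section XIII.6]. Take independent copies $T_j$ of this variable and set $\mathbf S=\sum_jT_j\mathbf v_j$. Then

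$$
E\,e^{-\langle\mathbf t,\mathbf S\rangle}=\exp\Big\{-\sum_j\langle\mathbf t,\mathbf v_j\rangle^\alpha\Big\}.
$$

So $\mathbf S$ is positive $\alpha$-stable, with $\Lambda=c_\alpha^{-1}\sum_j\|\mathbf v_j\|_2^\alpha\,\delta_{\mathbf v_j/\|\mathbf v_j\|_2}$.

Conditioning on $\mathbf S$ shows that the vector (5) has, for $\mathbf x>\mathbf 0$, the distribution function

$$
\widetilde G(\mathbf x)=E\,e^{-\langle\mathbf x^{-\zeta},\mathbf S\rangle}=\exp\{-\widetilde\sigma^\xi(\mathbf x^{-1})\},\qquad
\widetilde\sigma^\xi(\mathbf u)=\sum_j\Big(\sum_i(a_{ji}u_i^\xi)^{1/\alpha}\Big)^\alpha.
$$

Since $\widetilde\sigma$ is homogeneous of degree one, this law is max-stable with shape $\xi$ and scale function $\widetilde\sigma$. Finally, the inequalities $\|\mathbf y\|_\infty\le\|\mathbf y\|_{1/\alpha}\le d^\alpha\|\mathbf y\|_\infty$ give

$$
\sigma_{\rm disc}^\xi\le\widetilde\sigma^\xi\le d^\alpha\sigma_{\rm disc}^\xi.
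$$

By the choice of $\alpha$, (8) follows. $\square$

## References

[1] L. de Haan, S.I. Resnick, Limit theory for multivariate sample extremes, Z. Wahrscheinlichkeitstheor. Verwandte Geb. 40 (1977) 317–337.

[2] W. Feller, An Introduction to Probability Theory and Its Applications, Vol. II, second ed., Wiley, 1971.

[3] J. Fernández Serrano, Semiparametric bivariate extreme-value copulas, arXiv:2109.11307.

[4] A.-L. Fougères, C. Mercadier, J.P. Nolan, Dense classes of multivariate extreme value distributions, J. Multivariate Anal. 116 (2013) 109–129.

[5] A.-L. Fougères, J.P. Nolan, H. Rootzén, Models for dependent extremes using stable mixtures, Scand. J. Stat. 36 (2009) 42–59.

[6] G. Gudendorf, J. Segers, Nonparametric estimation of multivariate extreme-value copulas, arXiv:1107.2410.

[7] E. Hashorva, Kolmogorov and Wasserstein distances between max-stable distributions, arXiv:2510.18094.

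[8] N. Kamnitui, C. Genest, P. Jaworski, W. Trutschnig, On the size of the class of bivariate extreme-value copulas with a fixed value of Spearman's rho or Kendall's tau, J. Math. Anal. Appl. 472 (2019) 920–936.

[9] J.P. Nolan, Metrics for multivariate stable distributions, Banach Center Publ. 90 (2010) 83–102.

[10] J. Pickands, Multivariate extreme value distributions, Bull. Int. Statist. Inst. 49 (1981) 859–878.

[11] J.A. Tawn, Modelling multivariate extreme value distributions, Biometrika 77 (1990) 245–253.
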